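# A Sharp Threshold for Combinatorial Cascading Bandits with Dependent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial cascading bandit, an agent repeatedly picks a feasible tuple of items, such as a route, is rewarded if none of them fails, and sees only the first failure. Known regret bounds that are polynomial in the number of items $L$ assume that the items fail independently. We determine how much pairwise dependence can be tolerated. Let the failures follow an Ising model with unknown parameters on a known graph of maximum degree $D$, with couplings of magnitude at most $\beta$. If $(D-1)\tanh\beta<1$, an optimistic algorithm has $n$-step regret $\mathrm{poly}(L,1/f^*)\,n^{\alpha}$ on every feasible set, where $f^*$ is the optimal reward, $\alpha<3/4$, and $\alpha\to1/2$ as $\beta\to0$. If $(D-1)\tanh\beta>1$, then for every $m$ there are routing problems on which every algorithm has linear regret for $\Omega(L^m)$ steps. Polynomial regret therefore ends exactly at the tree uniqueness threshold of statistical physics. The transition is information-theoretic and needs no complexity assumption. We show that the same threshold governs combinatorial semi-bandits with arbitrary bounded rewards.

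## 1 Introduction

A route in a network works only if all of its links work, and links rarely fail independently. They share ducts, routers and power supplies, which the sender may never observe. Recommendation has the same feature, since a user who rejects one movie is likely to reject a similar one. In both problems, the value of a solution depends on the joint distribution of its items.

Kveton *et al.* [15] introduced *combinatorial cascading bandits* to learn such solutions online. They showed that the regret can be polynomial in the number of items, even when there are exponentially many solutions. Their analysis requires independent items. They identified this as their strongest assumption, and left the dependent case open. Later work made the bounds nearly optimal [19, 26, 27] but kept the assumption. Some restriction is needed, because non-linear rewards can hide one good solution among many that look identical [11].

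We ask how much dependence is compatible with polynomial regret, and answer this for the Ising model, the standard model of pairwise dependence among binary variables. Two obstacles arise. First, the chance that an item fails depends on which items were found to work before it, so each item has exponentially many conditional means. Second, the parameters of the model cannot in general be identified, because the feasible set is arbitrary and some variables are never observed.

Our contributions are as follows. In Section 2, we define the problem and an optimistic algorithm, $\mathtt{IsingCascade}$. In Section 3.1, we prove that its regret is polynomial in $L$ and polynomially sublinear in $n$ whenever $(D-1)\tanh\beta<1$. We prove a bound of the same kind for semi-bandits with any bounded reward. In Section 3.2, we prove that no such bound is possible when $(D-1)\tanh\beta>1$. This threshold is known to separate easy from hard *computation* in spin systems [20, 24, 28]. To our knowledge, it has not been shown before to decide whether a bandit problem can be learned with unlimited computation.

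## 2 Dependent Cascading Bandits

This section describes the model, the algorithm and the disjunctive variant. Random actions, weights and feedback are in boldface. For a tuple $A=(a_1,\dots,a_{|A|})$, we write $A_{<k}=\{a_1,\dots,a_{k-1}\}$ and $A_{\le k}=A_{<k+1}$.

### 2.1 Setting

Let $E$ be a set of $L$ items. The *feasible set* $\Theta$ is any family of tuples of distinct items, and $K$ is the length of its longest tuple. An item that belongs to no tuple is *latent*, and may represent shared infrastructure.

The weights $\mathbf w_1,\dots,\mathbf w_n\in\{0,1\}^E$ are i.i.d. An item is *up* if its weight is one and *down* otherwise. At time $t$, the agent chooses $\mathbf A_t\in\Theta$ and earns one if all chosen items are up. It observes the position $\mathbf O_t$ of the first chosen item that is down, with $\mathbf O_t=\infty$ if there is none. Let $f(A)$ be the probability that all items of $A$ are up. We define
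$$f^*=\max_{A\in\Theta}f(A),\qquad \Delta_A=f^*-f(A),\qquad R(n)=\mathbb E\Big[\sum_{t=1}^n\Delta_{\mathbf A_t}\Big].$$

Fix $D\ge3$ and $\beta>0$. The *dependency graph* $G$ is a graph on $E$ with maximum degree at most $D$. It need not be related to $\Theta$. A *model* $M=(p,J)$ has a number $p_u\in[0,1]$ for each item and a coupling $J_{uv}\in[-\beta,\beta]$ for each edge. With spins $\sigma_u=2w(u)-1$, its distribution is
$$P_M(w)\ \propto\ \prod_{u\in E}(1-p_u)^{w(u)}p_u^{1-w(u)}\ \exp\Big(\sum_{uv\in G}J_{uv}\sigma_u\sigma_v\Big).\tag{1}$$
The numbers $p_u$ encode arbitrary external fields, and $J=0$ is the model of [15]. The weights are drawn from $P_{M^*}$. The agent knows $G$, $\beta$, $\Theta$ and $n$, but not $M^*$. Our results depend on
$$\theta=\tanh\beta,\qquad q=\frac{\log(D-1)}{\log(1/\theta)}.$$
Note that $q<1$ if and only if $(D-1)\theta<1$.

For $e\notin S$, the *hazard* $h_M(e\mid S)$ is the probability that $e$ is down after $p_u$ is set to zero for all $u\in S$. It equals the conditional probability that $e$ is down given that $S$ is up, whenever the latter is defined. We write $h=h_{M^*}$. By the chain rule,
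$$f(A)=\prod_{k=1}^{|A|}\big(1-h(a_k\mid A_{<k})\big).\tag{2}$$
Let $b=\exp(2D\beta)$. Conditioning on all other items in (1) gives
$$p_e/b\le h_M(e\mid S)\le b\,p_e.\tag{3}$$

### 2.2 $\mathtt{IsingCascade}$ Algorithm

A step with solution $A$ and feedback $O$ produces one *observation* $(e,S,y)=(a_k,A_{<k},\mathbb 1\{k=O\})$ for each $k\le\min\{O,|A|\}$. Let $\ell_t(M)$ be the sum of $(y-h_M(e\mid S))^2$ over the observations of the first $t$ steps, and let
$$\Lambda=3+\log n+DL\log\big(2+(1+2\beta)bDLKn\big).$$

> **Algorithm 1:** $\mathtt{IsingCascade}$. For $t=1,\dots,n$:
>
> 1. Form the confidence set $\mathcal C_t=\{M:\ell_{t-1}(M)\le\min_{M'}\ell_{t-1}(M')+\Lambda\}$.
> 2. Define $U_t(e\mid S)=1-\min_{M\in\mathcal C_t}h_M(e\mid S)$.
> 3. Choose $\mathbf A_t\in\arg\max_{A\in\Theta}\prod_kU_t(a_k\mid A_{<k})$.
> 4. Observe $\mathbf O_t$ and record the observations.

Like $\mathtt{CombCascade}$ [15], the algorithm maximizes a product of upper confidence bounds. Here the bound of an item depends on its predecessors. We study only regret, and do not claim that these steps can be computed efficiently.

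### 2.3 Disjunctive Objective

In recommendation, the agent is rewarded if at least one item is attractive, and it sees the first attractive item. The family (1) is closed under complementing all weights, so this is the problem of *minimizing* $f$ with the same feedback. We use $1-\max_{M\in\mathcal C_t}h_M$ in step 2 and minimize in step 3. Then bound (4) and Theorem 2 below hold with $f^*=\min_Af(A)$. Parts (a) and (b) of Theorem 4 hold with $f^*\ge1/2$. The changes to the proofs are noted in Appendices A.2 and D.4.

## 3 Analysis

We give upper bounds in Section 3.1 and lower bounds in Section 3.2, and combine them in Section 3.3.

### 3.1 Upper Bounds

**Theorem 1.** *Let $q<1$ and $r\in(q,1)$. There is $c=c(D,\beta,r)$ such that, on every instance with $f^*>0$, the regret of $\mathtt{IsingCascade}$ satisfies*
$$R(n)\le c\,(1/f^*)^{c}K^{3/2}L\,n^{\frac12+\frac r4}\log(2nL)+cK^3L^2\log(2nL).\tag{4}$$
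*Moreover, $R(n)\le c'K^3L^2n^{1-\delta}\log(2nL)$, where $c',\delta>0$ depend only on $D$ and $\beta$.*

*Proof.* The full argument is in Appendix A. It starts from the Möbius expansion
$$h_M(e\mid S)=\sum_{B\subseteq S}c_M(e,B),\qquad c_M(e,B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}h_M(e\mid B').\tag{5}$$
This makes the hazard linear in exponentially many features. Uniform approximation by fewer features is not enough, because approximation errors in bandits can be amplified by the square root of the dimension [17]. We show instead that the coefficients of *all* models lie under one summable envelope.

**Lemma 1.** *Let $q<1$ and $r\in(q,1)$. There are $C=C(D,\beta,r)\ge1$ and numbers $\lambda_e(B)\ge0$, independent of the model, such that for all $M$, $e$ and $B\subseteq E\setminus\{e\}$,*
$$|c_M(e,B)|\le C\,\lambda_e(B)\prod_{u\in B}(Cp_u),\qquad \sum_{B\subseteq E\setminus\{e\}}\lambda_e(B)^r\le1.$$

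The factor $C^{|B|}$ can be very large near the threshold, and the cascade structure pays for it. Only prefixes that are up with probability at least $f^*/2$ matter. On such a prefix $S$, we have $\sum_{u\in S}p_u=O(\log(2/f^*))$, so $\sum_{B\subseteq S}\prod_{u\in B}(Cp_u)$ is polynomial in $1/f^*$. The problem then has effective dimension about $n^{r/2}$. ∎

When dependence is geographically local, as on a grid, the rate is arbitrarily close to $\sqrt n$.

**Theorem 2.** *Let $q<1$, and suppose that every ball of radius $k$ in $G$ has at most $\gamma(k+1)^\gamma$ vertices. Then (4) holds for every $r\in(0,1)$, with $c=c(D,\beta,r,\gamma)$.*

*Proof.* Appendix D.2 shows that Lemma 1 holds on these graphs for every $r\in(0,1)$. Appendix A uses the condition $r>q$ only through that lemma. ∎

Next we allow any reward. In a *semi-bandit*, the agent observes the weights of all items in its solution $A$, and earns a known function of $A$ and these weights with values in $[0,1]$. Regret is measured against the solution with the highest expected reward.

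**Theorem 3.** *Let $q<1$. There are $c,\delta>0$, depending only on $D$ and $\beta$, and an algorithm with $R(n)\le cL\,n^{1-\delta}\log(2nL)$ in every semi-bandit with weights drawn from (1).*

*Proof.* The full argument is in Appendix B. Let $d_A(M,M')$ be the total variation distance between the marginals of $P_M$ and $P_{M'}$ on $A$. The following lemma shows that the marginal on $A$ is determined by its own local marginals, even if the parameters are not.

**Lemma 2.** *Let $q<1$. There is $c=c(D,\beta)$ such that for all $k\ge1$, all $M,M'$ and all $A\subseteq E$,*
$$d_A(M,M')\le|A|\Big(c\exp(-k/c)+c^k\max_Bd_{A\cap B}(M,M')\Big)^{1/2},$$
*where $B$ ranges over connected vertex sets of $G$ of size at most $2k+1$.*

For $k=O(\log n)$, there are only polynomially many such marginals to estimate. ∎

### 3.2 Lower Bounds

A *chain* is a network with $m$ consecutive hops and $N$ parallel links per hop. Its feasible set consists of the $N^m$ routes.

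**Theorem 4.** *Fix $D\ge3$ and $\beta>0$. In each case below, there are infinitely many horizons $n$, each with a graph $G$ and a chain, such that every algorithm has the stated regret on some model with the stated $f^*$.*

*(a) If $q>1$, then for every fixed $m\ge3$:*
$$K=m,\qquad L=O(n^{1/m}),\qquad f^*\ge3/4,\qquad R(n)=\Omega(n).$$
*This also holds with semi-bandit feedback.*

*(b) For any $q$ and every fixed $m\ge3$:*
$$K=m,\qquad L=O(n^{1/m}),\qquad f^*\ge3/4,\qquad R(n)=\Omega\big(n^{\frac{1+q}{2+q}}\big).$$

*(c) For any $q$ and some $\delta=\delta(\beta)>0$: balls of radius $k$ in $G$ have $O(k+1)$ vertices, $L=O(\log n)$, $f^*\ge1/n$ and $R(n)\ge n^{1/2+\delta}$.*

*The implicit constants depend only on $D$ and $\beta$, and in (a) and (b) also on $m$.*

*Proof.* The full argument is in Appendix C. We hide one link in each hop. Any $m-1$ of the hidden links are independent, but all $m$ together are slightly more reliable than independent links. Since the graph is known, it must be able to carry this dependence to any of the $N$ links in a hop.

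Call a graph $H$ of maximum degree at most $D$ an *$(N,s)$-selector* if it has distinct vertices $o,v_1,\dots,v_N$ of degree less than $D$, such that $\mathbb E[\sigma_o\sigma_{v_i}]\ge s$ for all $i$ in the zero-field Ising model on $H$ with all couplings $\beta$.

**Lemma 3.** *There is $\kappa_0=\kappa_0(\beta)\in(0,1/2)$ with the following property. Let $H$ be an $(N,s)$-selector with $N\ge2$ and $s>0$. Let $m\ge3$, $a\in(0,1/2]$ and $\varepsilon=(\kappa_0as)^m$. Then there is a graph $G$ with at most $m(7+2|H|)$ vertices, including the links of the chain with parameters $m$ and $N$, on which every algorithm has $R(n)\ge\varepsilon n/2$ for some model with $f^*\ge(1-a)^m$, provided that*
$$n\le N^m/4\qquad\text{or}\qquad n\le\frac{a(1-a)^{m-1}N^m}{24\,\varepsilon^2}.\tag{6}$$
*Under the first condition, the claim also holds with semi-bandit feedback.*

A tree is a selector with $s=N^{-1/q}$. Above the threshold, the signal need not decay at all.

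**Lemma 4.** *If $q>1$, there is $s=s(D,\beta)>0$ such that $(N,s)$-selectors with $O(N)$ vertices exist for infinitely many $N$.*

Applying Lemma 3 to these selectors gives the theorem. ∎

### 3.3 Discussion

Let $\alpha(D,\beta)$ be the infimum of all $\alpha$ for which some algorithm and some constant $c$ achieve $R(n)\le c\,(L/f^*)^c\,n^\alpha$ on all cascading instances. Theorem 1 bounds this exponent from above. In Theorem 4, $L^c=O(n^{c/m})$ and $m$ is arbitrary, which bounds it from below.

**Corollary 1.**
$$\frac12+\frac q{4+2q}\le\alpha(D,\beta)\le\frac12+\frac q4\quad\text{if }(D-1)\tanh\beta<1,$$
$$\alpha(D,\beta)=1\quad\text{if }(D-1)\tanh\beta>1.$$

The exponent stays below $3/4$ up to the threshold and then jumps to one. The location of the threshold does not depend on allowing the factor $1/f^*$, by the second claim of Theorem 1. By Theorems 3 and 4(a), it is also the threshold for semi-bandits with general rewards.

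The transition needs both a non-linear reward and partial feedback. Linear semi-bandits have regret $\tilde O(\sqrt{KLn})$ under any dependence [16]. If all weights are revealed, exponential weights has regret $O(\sqrt{n\log|\Theta|})$ under any dependence.

Kveton *et al.* [15] asked whether the factor $1/f^*$ in their bounds is necessary. For independent items it is not [27]. Theorem 4(c) shows that it becomes necessary at every $\beta>0$, in the sense that Theorem 2 is false for small $r$ without some power of $1/f^*$.

Knowledge of $G$ is also necessary. If $G$ is unknown, the hidden links in Lemma 3 can be attached without selectors. The same proof then gives Theorem 4(a) for every $\beta>0$.

## 4 Related Work

Cascading bandits were introduced in [14] and extended to arbitrary feasible sets in [15], whose prefix argument we reuse. Wang and Chen [27] removed the factor $1/f^*$, and Liu *et al.* [19] removed the polynomial dependence on $K$. Vial *et al.* [26] gave nearly matching minimax bounds for lists. More general rewards are treated by Chen *et al.* [6], Hu and Ghuge [12], and Zhuo and Nagarajan [29]. For our reward, all of these results require independence.

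Dependent items are well understood for linear rewards [7, 16]. For the disjunctive objective on lists, ranked bandits [22] allow any dependence but compete with a $1-1/e$ fraction of the optimum. The closest lower bound is that of Han *et al.* [11], who show that adversarial combinatorial bandits with non-linear rewards can be as hard as treating each solution as a separate arm. Lemma 3 also hides a high-order interaction. That latent spins can simulate parities is known [5]. What is new is the degree and coupling strength at which such an interaction can be hidden in a known graph.

The uniqueness threshold governs approximate counting [24, 28] and the mixing of Gibbs samplers [20]. It also gives a computational transition in identity testing [3]. In contrast, bounded-degree Ising models can be learned from complete samples at any fixed temperature [4].

Our upper bounds borrow several tools. We use the tree recursion of Weitz [28] and its extension to complex parameters, as in [18]. Deriving tree-like decay of correlations from analyticity goes back to Duneau *et al.* [8]. Lemma 2 uses the interpolation method of Barvinok [2] and Patel and Regts [21]. The confidence sets follow Russo and Van Roy [23], and the last step of Appendix A follows the analysis of linear and kernel bandits [1, 25].

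## 5 Conclusions

Independence is not needed for polynomial regret in combinatorial cascading bandits. For Ising dependence on a known graph, polynomial regret is achievable on every feasible set below the tree uniqueness threshold, and is impossible above it even on a chain.

Several questions remain. We do not settle the critical case $q=1$, or the exact exponent below the threshold. Our algorithms are not computationally efficient. It would also be interesting to know whether the same threshold holds for arbitrary adaptive probing of items, which includes both of our feedback models.

## A Proof of Theorem 1

We validate the confidence sets in Appendix A.1 and reduce the regret to confidence widths on reliable prefixes in Appendix A.2. We remove rarely observed items in Appendix A.3 and sum the remaining widths in Appendix A.4.

### A.1 Confidence Sets

The derivative of any probability under (1) with respect to $J_{uv}$ is a covariance of magnitude at most one. As a function of $p_u$, the probability has the form
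$$\frac{p_uX_0+(1-p_u)X_1}{p_uZ_0+(1-p_u)Z_1},\qquad 0\le X_i\le Z_i,\qquad Z_0/Z_1\in[1/b,b],$$
so its derivative has magnitude at most $b$. There are at most $DL$ parameters. A grid of mesh $1/(bDLKn)$ therefore gives a set of models $\mathcal N$ that approximates the hazards of every model uniformly within $1/(nK)$, with $\log(n|\mathcal N|)\le\Lambda-3$.

For an observation $(e,S,y)$, put $\delta_M=h_M(e\mid S)-h(e\mid S)$ and $\xi=y-h(e\mid S)$. Let $Q_t(M)=\sum\delta_M^2$, summed over the observations of the first $t$ steps. Then
$$\ell_t(M)-\ell_t(M^*)=Q_t(M)-2\sum\delta_M\xi.$$
Reveal the observations one at a time. Each $\xi$ has conditional mean zero and lies in an interval of length one. By Hoeffding's lemma, $\exp(\sum(2\delta_M\xi-\delta_M^2/2))$ is a supermartingale. Apply Ville's inequality and a union bound over $\mathcal N$. Rounding a model to the grid changes each of $\ell_t$ and $Q_t$ by at most two. Hence, with probability at least $1-1/n$,
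$$\ell_t(M)-\ell_t(M^*)\ge Q_t(M)/2-\Lambda\quad\text{for all }M\text{ and }t\le n.$$
This implies, for every $t$, the event
$$\mathcal G_t=\{M^*\in\mathcal C_t,\text{ and }Q_{t-1}(M)\le4\Lambda\text{ for all }M\in\mathcal C_t\},$$
which is determined before step $t$.

### A.2 From Solutions to Reliable Prefixes

Suppose that $\mathcal G_t$ holds. Then the *width* $x_t(e,S)=U_t(e\mid S)-1+h(e\mid S)$ lies in $[0,1]$. Call a set $S$ *reliable* if $f(S)\ge f^*/2$.

Write $A=\mathbf A_t$, and let $k\le|A|$ be the largest index for which $A_{<k}$ is reliable. Optimism, $U_t\le1$ and telescoping in (2) give
$$f^*\le\prod_{j\le k}U_t(a_j\mid A_{<j})\le f(A_{\le k})+\sum_{j\le k}f(A_{<j})\,x_t(a_j,A_{<j}).$$
If $k=|A|$, the last sum is at least $\Delta_A$. Otherwise $f(A_{\le k})<f^*/2$, and the sum is at least $f^*/2\ge\Delta_A/2$. Item $a_j$ is observed with conditional probability $f(A_{<j})$. Therefore
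$$R(n)\le1+2\,\mathbb E\Big[\sum_{t=1}^n\mathbb 1\{\mathcal G_t\}\sum_{\substack{(e,S)\text{ observed at time }t\\ S\text{ reliable}}}x_t(e,S)\Big].\tag{7}$$

In the disjunctive problem, let $x_t=\max_{M\in\mathcal C_t}h_M-h$. Telescoping gives $\Delta_A\le\sum_jf(A_{<j})x_t(a_j,A_{<j})$, and every prefix is reliable. So (7) holds again. The rest is unchanged, except that $M$ in Appendix A.4 is a maximizer.

### A.3 Rarely Observed Items

Let $p^*$ be the parameters of $M^*$, and put $\omega_u=b(bp_u^*+1/K)\ge p_u^*$. By (2) and (3), $f(S)\le\exp(-\sum_{u\in S}p_u^*/b)$. Every reliable prefix $S$ therefore satisfies
$$\sum_{u\in S}\omega_u\le b^3\log(2/f^*)+b.\tag{8}$$

For $M=(p,J)$, let $\Gamma_M=\{u:p_u\le\omega_u\}$. If $u\notin\Gamma_M$, then (3) gives $h_M(u\mid S)-h(u\mid S)>1/K$ for every $S$. Thus, on $\mathcal G_t$ and for every $M\in\mathcal C_t$,
$$\text{the items outside }\Gamma_M\text{ have at most }4\Lambda K^2\text{ observations in total before time }t.\tag{9}$$

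Call an observation $(e,S)$ at time $t$ *early* if some $u\in S$ was observed at most $4\Lambda K^2$ times before $t$. That item $u$ is also observed at time $t$. So at most $L(4\Lambda K^2+1)$ steps contain an early observation, and early observations contribute at most $KL(4\Lambda K^2+1)$ to the sum in (7).

### A.4 Summing the Widths

Fix an item $e$. Let $S_1,\dots,S_{n_e}$ be the prefixes of its observations that appear in (7) and are not early. Let $t_1<\dots<t_{n_e}$ be their times and $x_i=x_{t_i}(e,S_i)$. With $C$ and $\lambda=\lambda_e$ from Lemma 1, define features indexed by $B\subseteq E\setminus\{e\}$:
$$\phi_i(B)=\mathbb 1\{B\subseteq S_i\}\prod_{u\in B}(C\omega_u).$$
By (8),
$$\|\phi_i\|_2\le\|\phi_i\|_1=\prod_{u\in S_i}(1+C\omega_u)\le\Phi:=\exp(Cb)\,(2/f^*)^{Cb^3}.$$

Fix $i$, and let $M\in\mathcal C_{t_i}$ minimize $h_M(e\mid S_i)$. Define
$$v_i(B)=\frac{c_{M^*}(e,B)-\mathbb 1\{B\subseteq\Gamma_M\}\,c_M(e,B)}{\prod_{u\in B}(C\omega_u)}.$$
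Lemma 1 gives $|v_i(B)|\le2C\lambda(B)$, and (5) gives
$$\langle v_i,\phi_j\rangle=h(e\mid S_j)-h_M(e\mid S_j\cap\Gamma_M)\in[-1,1].$$
Observation $i$ is not early, so $S_i\subseteq\Gamma_M$ by (9), and $x_i=|\langle v_i,\phi_i\rangle|$. Also by (9), at most $4\Lambda K^2$ indices $j<i$ have $S_j\not\subseteq\Gamma_M$. For the other $j<i$, the number $\langle v_i,\phi_j\rangle^2$ is a term of $Q_{t_i-1}(M)$. Hence
$$\sum_{j<i}\langle v_i,\phi_j\rangle^2\le8\Lambda K^2.$$

Call $B$ *large* if $\lambda(B)>n^{-1/2}$. There are at most $n^{r/2}$ large sets. Let $V_0$ be diagonal, with entry $1$ on large sets and $n^{1-r/2}$ on the others, and let $V_i=V_0+\sum_{j\le i}\phi_j\phi_j^\top$. In both cases $V_0(B,B)\lambda(B)^2\le\lambda(B)^r$. Therefore
$$\|v_i\|_{V_{i-1}}^2\le4C^2+8\Lambda K^2.$$
Since $x_i\le1$, the Cauchy–Schwarz inequality gives
$$x_i^2\le(4C^2+8\Lambda K^2)\min\{1,\|\phi_i\|^2_{V_{i-1}^{-1}}\}.$$
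Now use $\min\{1,z\}\le2\log(1+z)$, the matrix determinant lemma and Hadamard's inequality:
$$\sum_i\min\{1,\|\phi_i\|^2_{V_{i-1}^{-1}}\}\le2\log\frac{\det V_{n_e}}{\det V_0}\le2\sum_B\log\Big(1+\frac{\sum_i\phi_i(B)^2}{V_0(B,B)}\Big).$$
The large sets contribute at most $n^{r/2}\log(1+n\Phi^2)\le n^{r/2}\Phi^2\log(1+n)$ to the last sum. The others contribute at most $n\Phi^2/n^{1-r/2}=n^{r/2}\Phi^2$. It follows that
$$\sum_ix_i=O\Big(\Phi K\,n^{r/4}\sqrt{\Lambda\,n_e\log(2n)}\Big).$$
Since $\sum_e\sqrt{n_e}\le\sqrt{LKn}$ and $\Lambda=O(L\log(2nL))$, this proves (4).

For the second claim, fix $r=(1+q)/2$ and put $\delta=1/(4c+4)$. If $f^*\le n^{-\delta}$, then $R(n)\le nf^*\le n^{1-\delta}$. Otherwise $(1/f^*)^cn^{3/4}\le n^{1-\delta}$, and we apply (4). ∎

## B Proof of Theorem 3

Let $\mathcal B$ be the family of all subsets of connected sets with at most $2k+1$ vertices. Each such connected set is traced by a walk of at most $4k$ steps, so $|\mathcal B|\le L(D+1)^{4k}2^{2k+1}$. Let $T_t(B)$ be the number of steps before $t$ whose solution contains $B$, and let $\iota=\log(2n^22^{2k+1}|\mathcal B|)$.

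A model is *plausible* at time $t$ if, for every $B\in\mathcal B$ with $T_t(B)>0$, its probability of each pattern on $B$ is within $\sqrt{\iota/T_t(B)}$ of the empirical frequency in those steps. The algorithm chooses a plausible model $M_t$ and a solution $\mathbf A_t$ that jointly maximize the expected reward. It acts arbitrarily if no model is plausible.

Each solution is chosen before its weights are drawn, so the successive samples of each $B$ are i.i.d. By Hoeffding's inequality and a union bound, $M^*$ is always plausible with probability at least $1-1/n$. On that event, the gap of $\mathbf A_t$ is at most $d_{\mathbf A_t}(M_t,M^*)$.

In at most $|\mathcal B|(\sqrt n+1)$ steps, the solution contains some $B\in\mathcal B$ with $T_t(B)<\sqrt n$. In every other step, $d_B(M_t,M^*)\le2^{2k+1}\iota^{1/2}n^{-1/4}$ for all $B\in\mathcal B$ inside $\mathbf A_t$. By Lemma 2, for some $c_1=c_1(D,\beta)\ge2$,
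$$R(n)\le1+Lc_1^k\sqrt n+nK\Big(c_1\exp(-k/c_1)+c_1^k\iota^{1/2}n^{-1/4}\Big)^{1/2}.$$
Choose $k=1+\lfloor\log n/(8\log c_1)\rfloor$. Then $c_1^k\le c_1n^{1/8}$, $\iota=O(\log(2nL))$, and $\exp(-k/c_1)$ is at most a fixed negative power of $n$. Since $K\le L$, the theorem follows. ∎

## C Proof of Theorem 4

**(a)** Apply Lemma 3 to the selectors of Lemma 4, with $a=1/(4m)$ and $n=\lfloor N^m/4\rfloor$. Then $f^*\ge3/4$ and $L=O(N)=O(n^{1/m})$. The gap $\varepsilon$ does not depend on $N$, so $R(n)=\Omega(n)$.

**(b)** Let $H$ be the complete $(D-1)$-ary tree of depth $k$. With its root and leaves, it is an $(N,s)$-selector for $N=(D-1)^k$ and $s=\theta^k=N^{-1/q}$. Take $a=1/(4m)$, and let $n$ be the largest integer allowed by the second condition in (6). Up to constant factors, $\varepsilon$ is $N^{-m/q}$ and $n$ is $N^{m(2+q)/q}$. Thus $\varepsilon n=\Omega(n^{(1+q)/(2+q)})$ and $L=O(N)=O(n^{1/m})$.

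**(c)** Let $H$ be a root with two leaves, so $N=2$ and $s=\theta$. Take $a=1/4$ and let $m\to\infty$. The graph built in Appendix D.4 is a path of pieces of bounded size, so it has linear growth and $L=O(m)$. The second condition in (6) allows $n=\lfloor(3/2)^m/(72\varepsilon^2)\rfloor$. Then $R(n)=\Omega((3/2)^{m/2}\sqrt n)$, and $\log n$ is of order $m$. Also $f^*\ge(3/4)^m\ge1/n$ for large $m$. ∎

## D Technical Lemmas

### D.1 The Tree Recursion

We recall the recursion of Weitz [28]. Put $\mu_u=1-2p_u$ and $\tau_{uv}=\tanh J_{uv}$, and define
$$\Psi(\mu,s)=\frac{\mu+\tanh s}{1+\mu\tanh s},\qquad g(\tau,\mu,s)=\operatorname{artanh}\big(\tau\Psi(\mu,s)\big).$$
Let $Z_\pm$ be the partition function with $\sigma_u=\pm1$ and the factor involving $p_u$ omitted. Then $\mathbb E\sigma_u=\Psi(\mu_u,s)$ with $s=\frac12\log(Z_+/Z_-)$.

Replace $u$ by one *frozen* leaf for each neighbor $u_i$, and flip these leaves from $-1$ to $+1$ one at a time. Flip $i$ multiplies the partition function by $(1+\tau_{uu_i}m_i)/(1-\tau_{uu_i}m_i)$, where $m_i$ is the mean of $\sigma_{u_i}$ in the current model with leaf $i$ deleted. So $s=\sum_i\operatorname{artanh}(\tau_{uu_i}m_i)$. In that model, $u_i$ has at most $D-1$ neighbors, and there is one fewer original vertex.

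Start at $e$ and repeat, stopping at frozen leaves. This gives a finite rooted tree that depends only on $G$ and $e$. The root has at most $D$ children and every other node has at most $D-1$. A frozen leaf has $\mu=\pm1$. Every other node is a copy of an item, and adjacent copies come from adjacent items. A non-root node $v$ sends the message $g(\tau_v,\mu_v,s_v)$ to its parent, where $s_v$ is the sum of the messages it receives. Item $e$ is down with probability
$$F=\tfrac12\big(1-\Psi(\mu_e,s_{\rm root})\big).$$
We regard $F$ as a function of separate variables $(\tau_v,\mu_v)$ for all nodes.

For real parameters, all arguments lie in the compact set $\{|\tau|\le\theta,\ |\mu|\le1,\ |s|\le D\beta\}$. The functions $\Psi$ and $g$ are holomorphic near this set, and on it
$$|\partial_sg|=|\tau|\,\frac{1-\Psi^2}{1-\tau^2\Psi^2}\le\theta.$$
Fix $\theta_1\in(\theta,1/(D-1))$. By compactness, there are $\rho\in(0,1]$ and $C_0\ge1$ with the following property. For every point of this set and all complex $|\zeta|,|\zeta'|\le\rho$ and $|\xi|\le D\rho$, both functions are holomorphic at the perturbed point, $|\Psi(\mu+\zeta,s+\xi)|\le2$, and
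$$|g(\tau+\zeta',\mu+\zeta,s+\xi)-g(\tau,\mu,s)|\le C_0\max\{|\zeta|,|\zeta'|\}+\theta_1|\xi|.\tag{10}$$
Let $\rho_0=(1-(D-1)\theta_1)\rho/C_0$. Suppose that the parameters of a non-root node move by at most $\rho_0$, and each incoming message moves by at most $\rho$. By (10), its own message moves by at most $\rho$. By induction, $F$ is holomorphic and $|F|\le2$ when the parameters of all non-root nodes move by at most $\rho_0$.

### D.2 Proof of Lemma 1

**Mixed derivatives.** Let $W$ be a set of $m\ge1$ non-root, non-frozen nodes. Let $T(W)$ be the set of non-root nodes on the paths from $W$ to the root. We claim that at all real parameters, the mixed derivative in the variables $(\mu_v)_{v\in W}$ satisfies
$$|\partial_WF|\le2(\rho_0\theta_1^2)^{-m}\,\theta_1^{|T(W)|}.\tag{11}$$

Call $v\in T(W)$ *plain* if $v\notin W$ and $v$ has exactly one child in $T(W)$. All leaves of $T(W)$ are in $W$, so fewer than $m$ nodes branch. Hence at least $|T(W)|-2m$ nodes are plain.

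Introduce complex variables $|\zeta_v|\le\rho_0$ for $v\in W$ and $|z_v|\le1/\theta_1$ for plain $v$. For all other nodes, set $\zeta_v=0$ and $z_v=1$, respectively. From the leaves of $T(W)$ upward, define
$$y_v=z_v\Big[g\Big(\tau_v,\ \mu_v+\zeta_v,\ s_v+\sum_{v'}y_{v'}\Big)-g(\tau_v,\mu_v,s_v)\Big],$$
where $v'$ ranges over the children of $v$ in $T(W)$ and $s_v$ is unperturbed. By (10) and induction, $|y_v|\le\rho$. Indeed, a plain node has $|y_v|\le\theta_1^{-1}\theta_1\rho$, and any other node has $|y_v|\le C_0\rho_0+(D-1)\theta_1\rho=\rho$.

The resulting root value $F(\zeta,z)$ is therefore holomorphic and bounded by two. By Cauchy's estimate, its mixed derivative $X(z)$ in $\zeta$ at $\zeta=0$ satisfies $|X(z)|\le2\rho_0^{-m}$. If $z_v=0$ for a plain node $v$, then $F(\zeta,z)$ does not depend on the variables of the nodes of $W$ below $v$, so $X(z)=0$. The Schwarz lemma in each $z_v$ then gains one factor $\theta_1$ per plain node at $z=(1,\dots,1)$. At this point $X=\partial_WF$, which proves (11).

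**Coefficients.** Let $Y(B)=\sum_W\theta_1^{|T(W)|}$, where $W$ ranges over the sets consisting of exactly one copy of each item of $B$. In particular, $Y(\emptyset)=1$. The coefficient $c_M(e,B)$ is a mixed finite difference of the probability that $e$ is down. It is thus the integral of the mixed derivative in $(\mu_u)_{u\in B}$ over the box $\prod_{u\in B}[\mu_u,1]$, whose volume is $\prod_{u\in B}2p_u$. By the chain rule, that derivative is $\sum_W\partial_WF$. So (11) gives
$$|c_M(e,B)|\le2Y(B)\prod_{u\in B}\frac{2p_u}{\rho_0\theta_1^2}.\tag{12}$$
This is trivially true for $B=\emptyset$. It remains to find a constant $\eta\in(0,1]$ such that
$$\sum_B\eta^{|B|}Y(B)^r\le2^{D+1},\tag{13}$$
because the lemma then holds with $\lambda_e(B)=(2^{-D-1}\eta^{|B|})^{1/r}Y(B)$.

**Counting.** Let $0<x<1/(D-1)$. Choose $z\in(0,1]$, and then $\eta_x\in(0,1]$, so small that
$$x\big((1+\eta_x)(1+z)^{D-1}-1\big)\le z.$$
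For a non-root node $v$, let $Z_v$ be the sum of $\eta_x^{|W|}x^{j(W)}$ over non-empty $W$ in the subtree of $v$, where $j(W)$ counts the nodes of $T(W)$ in that subtree. Then
$$Z_v\le x\Big((1+\eta_x)\prod_{v'\text{ child of }v}(1+Z_{v'})-1\Big),$$
so $Z_v\le z$ by induction. At the root,
$$\sum_W\eta_x^{|W|}x^{|T(W)|}\le(1+z)^D\le2^D.\tag{14}$$

If $r\in(q,1)$, choose $\theta_1>\theta$ with $(D-1)\theta_1^r<1$. Since $r<1$, we have $Y(B)^r\le\sum_W\theta_1^{r|T(W)|}$. So (14) with $x=\theta_1^r$ gives (13). This proves Lemma 1.

**Polynomial growth.** Now let $r\in(0,1)$ and let $G$ be as in Theorem 2. Choose $\theta<\theta_1<x<1/(D-1)$. Let $\ell(B)$ be the length of a shortest walk in $G$ that starts at $e$ and visits all of $B$. A depth-first tour shows that $\ell(B)\le2|T(W)|$ for every $W$ in the definition of $Y(B)$. By (14),
$$Y(B)\le2^D\eta_x^{-|B|}(\theta_1/x)^{\ell(B)/2}.$$
Listing each $B$ in the order in which its shortest walk visits it, we obtain
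$$\sum_{|B|=m}Y(B)^r\le2^D\Big(\eta_x^{-1}\max_u\sum_{u'}(\theta_1/x)^{r\,\mathrm{dist}(u,u')/2}\Big)^m.$$
The growth condition bounds the inner sum by a constant. So (13) holds for small enough $\eta$. ∎

### D.3 Proof of Lemma 2

Below, $c$ denotes constants that depend only on $D$ and $\beta$. Order $A$, fix $e\in A$, and let $S$ be the set of its predecessors. Let $F_M(w)$ be the probability that $e$ is down after $p_u$ is set to $1-w(u)$ for $u\in S$. This is a version of the conditional probability given the weights of $S$.

**Local approximation.** Replace each $\tau_v$ in the tree for $F_M(w)$ by $z_v\tau_v$. By Appendix D.1, the result is holomorphic and bounded by two when all $|z_v|\le\rho_0$. Hence the coefficient of any monomial of degree $j$ has magnitude at most $2\rho_0^{-j}$.

If $z_v=0$, nothing at or below $v$ affects the root. So a monomial can occur only if its nodes, together with the root, form a subtree. Its coefficient depends on $w$ only through $S\cap B$, where $B$ is the set of items copied in that subtree. This set is connected, contains $e$, and has at most $j+1$ vertices. The number of such monomials of degree $j$ is at most $\sum_i\binom jiD^{2i}=(1+D^2)^j$.

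Now set all $z_v=z$, and call the resulting function $\psi(z)$, with Taylor series $\sum_j\psi_jz^j$ at zero. By Appendix D.1, it is holomorphic and bounded by two on the open $\rho_0$-neighborhood of $[0,1]$. Let $\varphi$ map the unit disc conformally onto this neighborhood, with $\varphi(0)=0$, and let $z_0=\varphi^{-1}(1)$.

The Taylor polynomial of degree $k$ of $\psi\circ\varphi$, evaluated at $z_0$, differs from $\psi(1)=F_M(w)$ by at most $2|z_0|^{k+1}/(1-|z_0|)$. It equals $\sum_{j\le k}\alpha_j\psi_j$, where $\alpha_j$ is the Taylor polynomial of degree $k$ of $\varphi^j$ evaluated at $z_0$. Since $|\varphi|\le2$, we have $|\alpha_j|\le2^j/(1-|z_0|)$. Taking real parts, we obtain functions $F_{M,B}$ of the weights of $S\cap B$ such that
$$\Big\|F_M-\sum_BF_{M,B}\Big\|_\infty\le c\exp(-k/c),\qquad\sum_B\|F_{M,B}\|_\infty\le c^k.\tag{15}$$
Here $B$ ranges over connected sets that contain $e$ and have at most $k+1$ vertices.

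**Testing.** Let $X=(F_M-F_{M'})\,(1-w(e)-F_{M'})$. Then
$$\mathbb E_{M'}X=0,\qquad\mathbb E_MX=\mathbb E_M(F_M-F_{M'})^2.$$
Substitute (15) for both models and expand. Up to a uniform error $c\exp(-k/c)$, the function $X$ becomes a sum of functions of the weights of $A\cap B$, with $B$ connected and $|B|\le2k+1$. Their sup norms add up to at most $c^k$. Thus, after enlarging $c$,
$$\mathbb E_M(F_M-F_{M'})^2=\mathbb E_MX-\mathbb E_{M'}X\le c\exp(-k/c)+c^k\max_Bd_{A\cap B}(M,M').$$
Coupling the two models item by item gives $d_A(M,M')\le\sum_{e\in A}\mathbb E_M|F_M-F_{M'}|$. Jensen's inequality completes the proof. ∎

### D.4 Proof of Lemma 3

**A three-spin block.** Take three *ports* $x,y,z$. Join them, with coupling $J>0$, to a central spin with field $-1$. Summing over the central spin gives the weight
$$2\cosh(-1+J(x+y+z))\ \propto\ \exp\big(A_1(x+y+z)+A_2(xy+yz+zx)+A_3xyz\big).$$
As $J\to0$, we have $A_2\to0$ and $A_3/J^3\to(\log\cosh)'''(-1)>0$.

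Next join the ports, with coupling $\beta$, to the three corners of a new triangle, one port to each corner. The triangle has zero fields and couplings $\operatorname{artanh}\tau$, where $|\tau|\le\theta$. Summing over its corners gives a weight proportional to
$$1+\tau^3+\theta^2(\tau+\tau^2)(xy+yz+zx).$$
Since $xy+yz+zx$ takes only two values, this is proportional to $\exp(A_2'(\tau)(xy+yz+zx))$, where $A_2'$ is continuous and has the sign of $\tau$.

Fix $J\le\beta$ so small that $A_3>0$ and $A_2'(\tau)=-A_2$ for some $|\tau|\le\theta$. Cancel $A_1$ with fields on the ports. The ports then have weight proportional to $1+\kappa xyz$, where $\kappa=\tanh A_3>0$. The block has seven vertices. Its ports have degree two and its other vertices have degree three.

**Parity.** Put $m-2$ blocks in a row. Join consecutive blocks by an edge of coupling $\beta$ between unused ports. This leaves $m$ free ports $x_1,\dots,x_m$. Expand the product of all block weights and all joining weights $1+\theta\sigma\sigma'$, and sum over the used ports. Only the empty term and the full term survive. The free ports therefore have distribution
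$$2^{-m}\Big(1+\kappa_m\prod_jx_j\Big),\qquad\kappa_m=\kappa^{m-2}\theta^{m-3}\ge(\kappa\theta)^m.\tag{16}$$

**Selectors and links.** Join $x_j$, with coupling $\beta$, to the vertex $o$ of its own copy of $H$. Give each copy zero fields and couplings $\beta$. By spin-flip symmetry, (16) is unchanged. Given $x$, the copies are independent, and vertex $v_i$ of copy $j$ has mean $\theta s_ix_j$, where $s_i=\mathbb E_H[\sigma_o\sigma_{v_i}]\ge s$. Finally, attach link $(j,i)$ of the chain as a leaf to that vertex. This defines $G$. It has maximum degree at most $D$ and at most $m(7+2|H|)$ vertices.

Put $\kappa_0=\kappa\theta^3/2$, and define $\eta>0$ by $\kappa_m(a\eta)^m=\varepsilon$. Then $\eta\le\theta^2s$. For each route $I=(i_1,\dots,i_m)$, define a model $M_I$ as follows.

- Link $(j,i_j)$ is down with probability $a(1-\eta_j\sigma)$ given the spin $\sigma$ of its neighbor, where $\eta_j=\eta/(\theta s_{i_j})\le\theta$.
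- Every other link is down independently with probability $a$.

This is a model of the form (1), because every positive function of two spins is a product of fields and one coupling. The coupling $J_j\ge0$ of link $(j,i_j)$ satisfies
$$\exp(4J_j)=\frac{(1+\eta_j)(1-a+a\eta_j)}{(1-\eta_j)(1-a-a\eta_j)}\le\Big(\frac{1+\eta_j}{1-\eta_j}\Big)^2\le\exp(4\beta).$$
The links do not change the distribution of the latent spins, since their conditional probabilities sum to one.

Given $x$, the links of $I$ are independent, and the $j$-th is up with probability $1-a+a\eta x_j$. By (16), any $m-1$ of the $x_j$ are independent and uniform. So the links of every route other than $I$ are i.i.d. and down with probability $a$, while $f(I)=(1-a)^m+\varepsilon$.

**Regret.** Let $M_0$ be a model in which all links are i.i.d. and down with probability $a$. Let $\mathbf T_I$ count the plays of $I$. Some route $I$ has $\mathbb E_{M_0}\mathbf T_I\le n/N^m$.

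Suppose that $n\le N^m/4$. Under either kind of feedback, $M_0$ and $M_I$ generate the same history distribution until $I$ is first played. So under $M_I$, route $I$ is never played with probability at least $3/4$, and $R(n)\ge3\varepsilon n/4$.

Now suppose that the second condition in (6) holds. On route $I$, the two feedback distributions differ only at $\mathbf O=m$ and $\mathbf O=\infty$, each by $\varepsilon$. Both outcomes have probability at least $\pi=a(1-a)^{m-1}\ge2\varepsilon$ under $M_0$. The $\chi^2$ divergence therefore bounds the KL divergence of one play by $3\varepsilon^2/\pi$. By the chain rule and Pinsker's inequality,
$$\frac{\mathbb E_{M_I}\mathbf T_I}n\le\frac1{N^m}+\sqrt{\frac{3\varepsilon^2n}{2\pi N^m}}\le\frac18+\frac14.$$
Hence $R(n)\ge\varepsilon n/2$.

For the disjunctive objective, negate the coupling between $x_1$ and its selector. This replaces $\varepsilon$ by $-\varepsilon$ in $f(I)$, and the same estimates apply. ∎

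### D.5 Proof of Lemma 4

We use two published facts.

1. If $D\ge3$ and $\pi>1/(D-1)$, there is $c>0$ such that bond percolation with parameter $\pi$ on a uniformly random $D$-regular graph with $k$ vertices has a component of size at least $ck$, with probability tending to one as $k\to\infty$ through even integers [9, 13].
2. In the zero-field Ising model with all couplings $\beta$ on a finite graph, $\mathbb E[\sigma_u\sigma_v]$ is at least the probability that $u$ and $v$ are connected in bond percolation with parameter $\tanh\beta$. This follows from the random-cluster representation and its comparison with independent percolation [10, Chapters 1 and 3].

Choose $\eta\in(0,1)$ with $(1-\eta)\theta>1/(D-1)$. By the first fact, for every large even $k$, there is a $D$-regular graph $H_0$ on $k$ vertices in which percolation with parameter $(1-\eta)\theta$ has a component of size at least $ck$ with probability at least $1/2$. Write $u\leftrightarrow v$ for connection in this percolation. Then some vertex $u$ satisfies
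$$\sum_v\mathbb P(u\leftrightarrow v)\ge c^2k/2.$$

Generate the percolation in two stages. First delete each edge of $H_0$ with probability $\eta$, obtaining $H$. Then keep each edge of $H$ with probability $\theta$.

Fix $v$ and two edges at $v$. A simple path from $u$ to $v$ avoids at least one of them. So for one of these edges, $u$ is connected to $v$ without it with probability at least $\mathbb P(u\leftrightarrow v)/2$. That event is independent of the deletion of this edge. Hence
$$\mathbb P(u\leftrightarrow v,\ \deg_Hv<D)\ge\eta\,\mathbb P(u\leftrightarrow v)/2.$$

Put $s_0=\eta c^2/8$. By averaging, some outcome $H$ satisfies
$$\sum_{v:\ \deg_Hv<D}\mathbb P(u\leftrightarrow v\mid H)\ge2s_0k.$$
At least $s_0k$ of these vertices are connected to $u$ with probability at least $s_0$. By the Harris inequality, any two of them are connected with probability at least $s_0^2$. Name one of them $o$ and the rest $v_1,\dots,v_N$. By the second fact, $H$ is an $(N,s_0^2)$-selector with $k$ vertices and $N\ge s_0k-1$. ∎
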